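# Minimax Rates for Personalized Dose Finding in Sequentially Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized dose rule (IDR) assigns a continuous dose from $d$ patient covariates. When the optimal IDR lies in the Besov space $B^\alpha_{1,\infty}$, Chen, Zeng and Kosorok (2016) gave the regret rate $n^{-1/(4+3d/\alpha)}$ for outcome weighted learning. We determine the best exponent attainable by any trial design and any estimator. If the mean reward has Hölder smoothness $\beta\ge1$ in the dose, with no smoothness in the covariates, the minimax regret is $n^{-1/\rho+o(1)}$, where

$$\rho=\max\Big\{\frac d\alpha,\ \ 2+\frac d{\alpha\beta},\ \ 2+\frac1\beta+\frac{d(d-1)}{(d+1)\alpha\beta}\Big\}.$$

A multistage version of outcome weighted learning attains this rate without a margin or concavity condition. We also show that response-adaptive randomization improves the exponent exactly when $d(\beta-1)<\alpha(2\beta+1)$. This always holds in the original setting $\beta=1$.

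**Keywords:** Adaptive Design; Besov Space; Individualized Dose Rule; Minimax Lower Bound; Outcome Weighted Learning

## 1 Introduction

The best dose of a drug such as warfarin differs widely between patients. A dose-finding trial should therefore deliver a rule that maps patient characteristics to a dose. The quality of such a rule is measured by its regret, the expected reward it loses relative to the optimal rule. Since patients are the scarce resource, we ask how quickly the regret can decrease with the trial size $n$.

Chen, Zeng and Kosorok (2016) proposed drawing doses from a fixed continuous distribution and maximizing a smoothed, inverse-probability-weighted value. The method is known as outcome weighted learning (O-learning). Their Theorem 2 assumes a bounded derivative of the mean reward in the dose and an optimal rule in $B^\alpha_{1,\infty}$. Their resulting rate is $n^{-1/(4+3d/\alpha)}$. Faster rates under additional conditions were discussed by Luedtke and van der Laan (2016), and related kernel methods were developed by Kallus and Zhou (2018) and Zhu et al. (2020). Ai, Fang and Xie (2024) proved an oracle inequality with stochastic term $\sqrt{\mathrm{VC}/(nh)}$ at bandwidth $h$. Balancing such a term for piecewise polynomial rules and Lipschitz rewards leads to $n^{-1/(3+d/\alpha)}$.

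The contextual bandit literature allows doses to depend on earlier outcomes, but its worst-case bounds lead to the same exponent. This is true of Krishnamurthy et al. (2020), applied to a net of smooth rules. For Lipschitz rules, Cesa-Bianchi et al. (2017) obtained average regret $n^{-1/(d+3)}$, up to logarithms, and noted that they knew of no matching lower bound. Eldowa and Gaillard (2026) study smooth rules with two evaluations per context, which a trial giving one dose per patient does not provide.

In this paper we find the minimax exponent over all designs, for every $d$, $\alpha$ and dose smoothness $\beta\ge1$. For $\beta=1$ the rate is $n^{-1/(3+(d-s)/\alpha)+o(1)}$, where $s=\min\{\alpha,2d/(d+1)\}$. It is polynomially faster than the rates displayed above. In our design, each small covariate cell explores a narrow, randomly tilted band of doses, and successful bands are passed on to nearby cells. Two difficulties arise. A successful band may be unrelated to the optimal rule, because rewards are arbitrary in the covariates. Also, a Besov rule may be very rough, or discontinuous, on small sets at many scales.

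Several ingredients have precedents. Alternating random search with propagation is the idea of the PatchMatch image algorithm (Barnes et al., 2009). Tilted strips were used to detect curves by Arias-Castro, Donoho and Huo (2006). Our local estimator combines chaining (see Cesa-Bianchi et al., 2017) with maximization of a lower confidence bound (see Swaminathan and Joachims, 2015). The lower bounds use narrow reward peaks as in Kleinberg (2004), Assouad's method (Tsybakov, 2009), and a multilinear argument for plane transforms in the style of Drury (1984).

Section 2 introduces the model and the local estimator, and Section 3 gives the algorithm. The theoretical results are in Section 4, followed by a discussion in Section 5. The main theorem is proved in the Appendix.

## 2 Method

### 2.1 Individualized dose rules and trial designs

A patient has covariates $X\in\mathcal X=[0,1]^d$, receives a dose $A\in[0,1]$, and yields a reward $R$ with mean $Q(X,A)$. An IDR $g:\mathcal X\to[0,1]$ has value $\mathcal V(g)=E\,Q(X,g(X))$. Fix $\alpha>0$, $\beta\ge1$ and $C_0\ge1$, and let $\mathcal P$ be the class of populations satisfying the following conditions.

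**(C1)** $R\in[0,1]$, and $X$ has a density $p_X\le C_0$.

**(C2)** Each $Q(x,\cdot)$ has derivatives up to order $k=\lceil\beta\rceil-1$ bounded by $C_0$. The $k$th is Hölder of order $\beta-k$ with constant $C_0$.

**(C3)** There is a bounded function $f_{opt}$ on $\mathbb R^d$ such that $f_{opt}(x)$ maximizes $Q(x,\cdot)$ for $x\in\mathcal X$, and whose finite differences satisfy $\|\Delta_v^{\lfloor\alpha\rfloor+1}f_{opt}\|_{L_1(\mathbb R^d)}\le C_0|v|^\alpha$ for all $v$.

The case $\beta=1$ is the setting of Chen, Zeng and Kosorok (2016), with the conditions on the covariate law made explicit. The regret of $g$ is $\mathcal R(g)=\mathcal V(f_{opt})-\mathcal V(g)$.

Patients arrive independently from the population and cannot be selected. A *design* chooses $A_i$, possibly at random, from $X_i$ and the data of earlier patients. It is *nonadaptive* if it does not use earlier rewards. Define

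$$\mathcal R_n^*=\inf_{\text{design},\,\hat f_n}\ \sup_{\mathcal P}\ E\,\mathcal R(\hat f_n),$$

and let $\mathcal R_n^{0}$ be the same quantity over nonadaptive designs. Throughout,

$$s=\min\Big\{\alpha,\frac{2d}{d+1}\Big\},\qquad \rho(u)=\max\Big\{\frac d\alpha,\ 2+\frac1\beta+\frac{d-u}{\alpha\beta}\Big\}.$$

The exponent in the abstract is $\rho(s)$. Constants $C$ may depend on $\alpha,\beta,d,C_0$ and a fixed integer $D$ introduced below.

### 2.2 Local O-learning

Let $K$ be a large integer, $\epsilon=2^{-K}$ and $\tau=s/\min(\alpha,d)\le1$. A *level* is a number $\lambda\in\{1,2,4,\dots,1/\epsilon\}$. Put

$$h_\lambda=(\lambda\epsilon)^{1/\beta},\qquad H_\lambda=\lambda^\tau(h_\lambda/\lambda)^{s/\alpha},$$

and let $b_\lambda$ be the largest power of two not exceeding $(h_\lambda/\lambda)^{1/\alpha}=(\epsilon h_\lambda^{1-\beta})^{1/\alpha}$. Then $h_\lambda$ and $H_\lambda$ are nondecreasing, $b_\lambda$ is nonincreasing, and $\epsilon\le h_\lambda\le H_\lambda$. Patients are enrolled in cohorts of size

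$$m=\Big\lceil K^5\max_\lambda H_\lambda b_\lambda^{-d}h_\lambda^{-2\beta-1}\Big\rceil\le CK^5\epsilon^{-\rho(s)}.\tag{1}$$

To check the inequality, note that up to constants the expression is a monomial in $\lambda$, so only the endpoints matter. At $\lambda=1$ the exponent of $1/\epsilon$ is the second entry of $\rho(s)$. At $\lambda=1/\epsilon$ it is $d/\alpha+\tau-s/\alpha$, which equals $d/\alpha$ if $\alpha\le d$ and is at most 2 otherwise.

A *cube* is a dyadic subcube $B$ of $\mathcal X$ with side $r_B\ge b_*:=b_{1/\epsilon}$. It has center $x_B$ and parent $B^+$, and $\|\cdot\|_B$ is the supremum norm on $B$. At level $\lambda$, cubes of side $b_\lambda$ are *cells*. A *label* is an affine function of $x$. We write $[\cdot]$ for truncation to $[0,1]$, and $v_B(g)=\int_BQ(x,g(x))p_X(x)\,dx$.

A *probe* of a cell $c$ with a label $\theta$ uses the patients of one cohort who fall in $c$ to try to improve the current rule $g$. It has three steps.

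*Dosing.* With probability $1/2$ a patient receives $g(X)$. Otherwise we pick a level $\lambda'$ uniformly and draw the dose uniformly from the points of $[0,1]$ within $2K^2H_{\lambda'}$ of $[\theta(X)]$. Let $p(a|x)$ be the subprobability density of this randomized arm.

*Estimation.* For a cube $B\subseteq c$, let $\lambda(B)$ be the least level $\lambda'\ge\lambda$ with $b_{\lambda'}\le r_B$, and let $h=h_{\lambda(B)}$. Take an $\epsilon$-net in $\|\cdot\|_B$, of size $e^{O(K)}$, of the polynomials of degree at most $\lfloor\alpha\rfloor$ that are bounded by $K$ on $B$. Let $\mathcal G_B$ consist of the truncated net elements within $K^2H_{\lambda(B)}$ of $[\theta]$ on $B$.

Choose bounded kernels $k_0,k_1$ supported on $[0,1/2]$ with $\int k_j(u)u^l\,du=I(l=j)$ for $0\le l\le\lceil\beta\rceil$. Set $W_j(a,a')=h^{-1-j}k_j((a'-a)/h)$ if $a\le1/2$, and $W_j(a,a')=(-1)^jh^{-1-j}k_j((a-a')/h)$ otherwise. We use outcome weighted sums over the randomized arm,

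$$\frac1m\sum_i I(X_i\in B)\frac{R_i\,W(X_i,A_i)}{p(A_i|X_i)}.\tag{2}$$

Let $P,P'$ belong to $\mathcal G_B$, or to $\mathcal G_{B^+}$ when $B\ne c$. Each estimate is given an error *allowance*, with a constant $C_1$ specified by Theorem 1.

- The value $v_B(P)$ is estimated with $W=W_0(P(x),a')$. Its allowance is $C_1r_B^dh^\beta$.
- The value $v_B(g)$ is estimated by $2m^{-1}\sum I(X_i\in B)R_i$ over the other arm, with the same allowance.
- For $B\ne c$, the increment $v_B(P)-v_B(P')$ is estimated with $W=\int_{P'(x)}^{P(x)}W_1(a,a')\,da$. Its allowance is $C_1r_B^dh^{\beta-1}\|P-P'\|_B$.

When $\beta=1$, all cells have side $b_*$ and no increments arise.

*Optimization.* A *plan* is a tree $\mathcal T$ of cubes rooted at $c$, together with a choice $g_B\in\mathcal G_B$ for each $B\in\mathcal T$. Its *exits* are the cubes outside $\mathcal T$ whose parents lie in $\mathcal T$. The plan prescribes $g_B$ on each $B\in\mathcal T$ of side $b_*$, and keeps $g$ on the exits. By telescoping, its gain in value is

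$$v_c(g_c)-v_c(g)+\sum_{B\in\mathcal T\setminus\{c\}}\{v_B(g_B)-v_B(g_{B^+})\}+\sum_{B\text{ exit}}\{v_B(g)-v_B(g_{B^+})\}.\tag{3}$$

We estimate the first sum by increments and the other terms by values, subtract all allowances, and maximize over plans. The probe *succeeds* if the maximum is at least $\lambda\epsilon b_\lambda^d$. Dynamic programming over the cubes solves this problem in time polynomial in $1/\epsilon$.

## 3 Computational Algorithm

### 3.1 Searching for labels

Fix an integer $D\ge1$, and let $L$ be the least power of two with $L^{D^2}\ge1/b_*$. Thus $L\asymp\epsilon^{-1/(\alpha D^2)}$, which eventually exceeds every power of $K$. At level $\lambda$, the *nodes* are $\mathcal X$ and the cubes of sides $b_\lambda,Lb_\lambda,L^2b_\lambda,\dots$. They form a tree of height at most $D^2$. Cells have height zero, and each node has at most $L^d$ children.

To *pass* a label to a node $B$, add to it $z_0+\sum_{j=1}^dz_j(x-x_B)_j/r_B$. Here the $z_j$ are independent, with density proportional to $1/(|z|+\epsilon)$ on $|z|\le\epsilon^{-2}$. Passing a label successively down to a cell produces a *chain*, with one label for each node on the way.

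Each cell is either open or closed. For a node $B$ of height $j\ge1$, the procedure **Search**$(B,\theta)$ repeats the following round $L^{d+1}$ times.

1. Each open cell in $B$ draws $q=L^{dD+2}$ independent chains starting from $\theta$ at $B$, and is probed with the last label of each. If a probe succeeds, the cell adopts the plan of the first successful probe, holds its chain, and closes. All other cells hold a chain of zero labels.
2. For $i=1,\dots,(j-D)_+$ in turn, each node $B'\subset B$ of height $i$ takes over the chain of its highest-scoring child. It then runs Search with that chain's label for $B'$.

The *score* $Y_{B'}$ is the number of cells of $B'$ closed during the current round, up to the end of the step for $B'$. Ties are broken in a fixed order. Calls on disjoint nodes of equal height run simultaneously on a fixed timetable and share cohorts. Patients whose cell is not being probed receive the current rule.

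### 3.2 The complete trial and its tuning parameters

Start from $g\equiv1/2$. A *sweep* draws a level uniformly, opens all its cells, and runs Search$(\mathcal X,0)$. The estimator $\hat f_n$ is the rule obtained after $L^2$ sweeps.

Step 1 is a single stage of $q$ cohorts, and the recursion has depth at most $D$. The trial therefore uses at most $CL^{(d+1)D+2}$ stages and

$$CL^{(2d+1)D+4}\,m\tag{4}$$

patients. We take the largest $K$ for which this is at most $n$.

## 4 Theoretical Results

We first verify that the allowances cover the estimation errors.

**Theorem 1.** *Under (C1) and (C2), there is a constant $C_1$ such that, for large $K$, all estimates of a probe lie within their allowances with conditional probability at least $1-e^{-K^2/C}$ given the past.*

*Proof.* Write $r=r_B$ and $H=H_{\lambda(B)}$. Taylor's formula gives

$$\Big|\int W_j(a,a')Q(x,a')\,da'-\partial_a^jQ(x,a)\Big|\le Ch^{\beta-j},$$

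where $j=1$ is needed only if $\beta>1$. This bounds the biases.

The value kernel satisfies $|W|\le C/h$ and $\int|W|\,da'\le C$. The increment kernel satisfies the same bounds after division by $\|P-P'\|_B/h$. Both are supported within $2K^2H$ of $[\theta(x)]$, where $p\ge1/(CK^3H)$. Each normalized summand in (2) is thus bounded by $CK^3H/h$ and has second moment at most $Cr^dK^3H/h$. These bounds also hold for the estimate of $v_B(g)$.

By Bernstein's inequality, a deviation larger than $r^dh^\beta$ has probability at most $2\exp\{-mr^dh^{2\beta+1}/(CK^3H)\}$. By (1) and $r\ge b_{\lambda(B)}$, this is at most $2e^{-K^2/C}$. A union bound over the $e^{O(K)}$ estimates completes the proof. ∎

Our main result identifies the minimax exponent with and without adaptation.

**Theorem 2.** *Let $d\ge1$, $\alpha>0$ and $\beta\ge1$.*

*(a) For every $\delta>0$ and all sufficiently large $n$,*

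$$n^{-1/\rho(s)-\delta}\le\mathcal R_n^*\le n^{-1/\rho(s)+\delta}.$$

*For $D$ large enough, the trial of Section 3 attains the upper bound with at most $n^\delta$ stages. The lower bound holds even if $X$ is known to be uniform and the design is updated after every patient.*

*(b) For all sufficiently large $n$,*

$$C^{-1}n^{-1/\rho(0)}\le\mathcal R_n^0\le(\log n)^Cn^{-1/\rho(0)}.$$

*Uniform randomization attains the upper bound.*

Since $s>0$, we have $\rho(s)<\rho(0)$ exactly when $d(\beta-1)<\alpha(2\beta+1)$. In that case no analysis of a nonadaptive trial can match (a). Table 1 gives examples.

**Table 1.** Exponents $e$ in the regret rate $n^{-e}$.

| $(d,\alpha)$ | Chen et al. | Nonadaptive, $\beta=1$ | Adaptive, $\beta=1$ | Nonadaptive, $\beta=2$ | Adaptive, $\beta=2$ |
|---|---|---|---|---|---|
| (1, 1) | 1/7 | 1/4 | 1/3 | 1/3 | 2/5 |
| (2, 1) | 1/10 | 1/5 | 1/4 | 2/7 | 1/3 |
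| (3, 3) | 1/7 | 1/4 | 2/7 | 1/3 | 4/11 |
| (6, 1) | 1/22 | 1/9 | 1/8 | 1/6 | 1/6 |

The three terms in the abstract correspond to three tasks. The first is to treat small subgroups on which the optimal rule is rough. The second is to follow a shallow ridge of good doses through the covariate space. The third is to find that ridge at all, which requires matching both its height and its slope in some cell.

## 5 Discussion

Smoothness of the optimal rule can guide the randomization even when the reward has no smoothness in the covariates. Theorem 2 measures this gain exactly at the level of exponents. It leaves a factor $n^{o(1)}$ undetermined.

The design uses $\alpha$, $\beta$ and $C_0$, and its constants are too large for it to serve as a practical protocol. It optimizes the final rule and does not control the outcomes of trial participants. Natural next questions are the best exponent with a fixed number of interim analyses, and the extension to drug combinations.

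## References

Ai C, Fang Y, Xie H. Data-driven policy learning for continuous treatments. arXiv:2402.02535. 2024.

Arias-Castro E, Donoho DL, Huo X. Adaptive multiscale detection of filamentary structures in a background of uniform random points. Annals of Statistics. 2006; 34.

Barnes C, Shechtman E, Finkelstein A, Goldman DB. PatchMatch: a randomized correspondence algorithm for structural image editing. ACM Transactions on Graphics. 2009; 28.

Cesa-Bianchi N, Gaillard P, Gentile C, Gerchinovitz S. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT. 2017.

Chen G, Zeng D, Kosorok MR. Personalized dose finding using outcome weighted learning. Journal of the American Statistical Association. 2016; 111:1509–1521.

DeVore RA, Popov VA. Interpolation of Besov spaces. Transactions of the American Mathematical Society. 1988; 305.

Drury SW. Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms. Illinois Journal of Mathematics. 1984; 28.

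Eldowa K, Gaillard P. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965. 2026.

Kallus N, Zhou A. Policy evaluation and optimization with continuous treatments. AISTATS. 2018.

Kleinberg R. Nearly tight bounds for the continuum-armed bandit problem. NIPS. 2004.

Krishnamurthy A, Langford J, Slivkins A, Zhang C. Contextual bandits with continuous actions: smoothing, zooming, and adapting. Journal of Machine Learning Research. 2020; 21.

Luedtke AR, van der Laan MJ. Comment on "Personalized dose finding using outcome weighted learning". Journal of the American Statistical Association. 2016; 111.

Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability. 1994; 22.

Swaminathan A, Joachims T. Batch learning from logged bandit feedback through counterfactual risk minimization. Journal of Machine Learning Research. 2015; 16.

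Tsybakov AB. Introduction to Nonparametric Estimation. Springer; 2009.

Zhu L, Lu W, Kosorok MR, Song R. Kernel assisted learning for personalized dose finding. arXiv:2007.09811. 2020.

## APPENDIX

## A Proof of the upper bounds in Theorem 2

Throughout, $K$ is large. For the analysis, replace every estimate that misses its allowance by the true quantity. There are $e^{O(K)}$ probes, so by Theorem 1 this changes the trial with probability at most $\epsilon$. In the modified trial, closing a cell raises the value by at least $\lambda\epsilon b_\lambda^d$.

### A.1 Decomposing the regret over levels

Condition on the rule $g$ at the start of a sweep, and put

$$\gamma(x)=\{Q(x,f_{opt}(x))-Q(x,g(x))\}p_X(x)\in[0,C_0].$$

Let $P_B$ be a best $L_1(B)$ approximation of $f_{opt}$ by polynomials of degree at most $\lfloor\alpha\rfloor$, and let $e_B=r_B^{-d}\int_B|f_{opt}-P_B|\le1$. Whitney's inequality, summed over a partition, bounds the total error at side $r$ by a constant times the $L_1$ modulus of smoothness at $r$ (DeVore and Popov, 1988). By (C3), $\sum_{r_B=r}r^de_B\le Cr^\alpha$. Define

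$$w(x)=1+\sum_{B\ni x}\frac{e_B}{r_B^\alpha}+\frac{\gamma(x)}{L\epsilon},\qquad a_B=\sum_{B'\supseteq B}\bar w_{B'},\qquad \mu(B)=\int_B\sum_{B'\ni x}\bar w_{B'}\,dx,$$

where $\bar w_B$ is the average of $w$ over $B$. The numbers $a_B\ge1$ increase as $B$ shrinks, and $\mu$ is additive. Since there are $O(K)$ dyadic scales,

$$a_Br_B^d\le\mu(B)\le CKa_Br_B^d,\qquad \mu(\mathcal X)\le CK^2+\frac{CK\,\mathcal R(g)}{L\epsilon}.\tag{5}$$

Equivalence of norms on polynomials gives $\|P_B\|_B\le C$ and, using $\tau\ge s/\alpha$,

$$\|P_B-P_{B^+}\|_B\le C(e_B+e_{B^+})\le C\min(1,\bar w_Br_B^\alpha)\le Ca_B^\tau r_B^s.\tag{6}$$

We now use a stopping construction of Calderón–Zygmund type. Let $\lambda_B^*$ be the least power of two that is at least $a_B$. Call $B$ *resolved* if $\lambda_B^*>1/\epsilon$ or $r_B\ge b_{\lambda_B^*}$. The cube $\mathcal X$ is resolved. The *territory* of $B$ is the set of points whose smallest resolved cube is $B$.

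Territories with $\lambda_B^*>1/\epsilon$ have total volume at most $\epsilon\mu(\mathcal X)$. Any other nonempty territory has $r_B=b_{\lambda_B^*}$, because otherwise all dyadic children of $B$ would be resolved.

Call a cell $c$ of level $\lambda$ *good* if $\lambda_c^*=\lambda$ and the integral of $\gamma$ over its territory is at least $K^2\lambda\epsilon b_\lambda^d$. Let $G_\lambda$ be the set of good cells. Cells with $\lambda_c^*=\lambda$ have total volume at most $2\mu(\mathcal X)/\lambda$, and each satisfies $\int_c\gamma\le L\lambda\epsilon b_\lambda^d$. Summing over territories gives

$$\mathcal R(g)\le L\sum_\lambda\lambda\epsilon b_\lambda^d|G_\lambda|+CK^3\epsilon\mu(\mathcal X).\tag{7}$$

### A.2 Valid labels

Fix a level $\lambda$ with $G_\lambda\neq\emptyset$, and write $b=b_\lambda$. For a cube $B$ containing a good cell, set

$$N_B=\max\{1,\mu(B)/(\lambda b^d)\},\qquad H_B=H_\lambda N_B^{s/d}.$$

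By (5), $a_B/\lambda\le\min\{1,N_B(b/r_B)^d\}$ and $N_B\le CK(r_B/b)^d$. Since $\tau\ge s/d$, we get

$$a_B^\tau r_B^s\le H_B\le CK/\epsilon.$$

Let $\theta_B$ be the first-order Taylor polynomial of $P_B$ at $x_B$. Summing (6) over ancestors, with $s<2$, bounds the second derivatives of $P_B$ on $B$ by $Ca_B^\tau r_B^{s-2}$. Hence

$$\|P_B-\theta_B\|_B\le CH_B,\qquad\|\theta_B-\theta_{B^+}\|_B\le CH_B.\tag{8}$$

Call $\theta$ *valid* for $B$ if $\|\theta-\theta_B\|_B\le C_2H_B$. As $H_{\mathcal X}\ge1$, we can choose $C_2\ge1$ so that the zero label is valid for $\mathcal X$.

**Lemma 1.** *(i) Suppose $\theta$ is valid for a node $B$, and $c\subset B$ is good. With probability at least $1/(LN_B)$, every label of a chain from $\theta$ down to $c$ is valid for its node.*

*(ii) A probe of a good cell with a valid label succeeds.*

*Proof.* (i) Consider one step, from a node $B$ to its child $B'$, and put $\nu=N_B/N_{B'}$. By (8), $\theta_{B'}-\theta$ is a sum of $O(K)$ affine functions indexed by the cubes $B''$ with $B'\subseteq B''\subseteq B$. The term for $B''$ is bounded by $CH_{B''}$ on $B''$.

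Use the basis $1,(x-x_{B'})_j/r_{B'}$. The intercept of each term is at most $CH_{B'}\nu^{s/d}$ in absolute value. By (5), $N_{B''}/N_{B'}\le CK(r_{B''}/r_{B'})^d$, so each slope is at most

$$CH_{B''}\,r_{B'}/r_{B''}\le CKH_{B'}\nu^{(s-1)_+/d}.$$

The new label is valid if every $z_j$ falls within $H_{B'}/(d+1)$ of the corresponding coefficient of $\theta_{B'}-\theta$. These intervals lie in $[-\epsilon^{-2},\epsilon^{-2}]$, and $H_{B'}\ge\epsilon$. The probability is therefore at least

$$K^{-C}\nu^{-s/d-(s-1)_+}\ge K^{-C}\nu^{-1},$$

because $s\le2d/(d+1)$. Multiplying over at most $D^2$ steps gives at least $K^{-CD^2}/N_B\ge1/(LN_B)$.

(ii) Let $\mathcal T$ consist of the cubes in $c$ that are not contained in a resolved proper subcube of $c$. Its exits are resolved, and its cubes of side $b_*$ make up the territory of $c$. Let $g_B$ be the truncation of the net element nearest to $P_B$.

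We first check that this is a plan. Each $B\in\mathcal T\setminus\{c\}$ has $r_B<b_{\lambda_B^*}$. Thus $\lambda_B^*<\lambda(B)$ and $a_Br_B^\alpha\le h_{\lambda_B^*}\le h_{\lambda(B)}$. Summing (6) gives $\|P_B-P_c\|_B\le CKh_{\lambda(B)}$. Validity and (8) give $\|P_c-\theta\|_c\le CKH_\lambda$. Hence $g_B\in\mathcal G_B$.

Next we add up the errors of this plan.

- The two values on $c$ have allowances at most $C\lambda\epsilon b^d$.
- For $B\subsetneq c$, minimality of $\lambda(B)$ gives $b_{\lambda(B)/2}>r_B$, so $h_{\lambda(B)}^{\beta-1}\le2\epsilon r_B^{-\alpha}$. By (6), the increment allowances total at most $CK\epsilon\int_cw$.
- An exit has $\lambda(B)\le\lambda_B^*\le2a_B$. Exits are disjoint, so their allowances total at most $C\epsilon\mu(c)$.
- Using $g_B$ in place of $f_{opt}$ on the cubes of side $b_*$ loses at most $C\sum b_*^d(e_B+\epsilon)\le C\epsilon\int_cw$.

The sum is at most $CK\lambda\epsilon b^d$. The plan's estimated gain minus its allowances is therefore at least $(K^2-CK)\lambda\epsilon b^d\ge\lambda\epsilon b^d$. ∎

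### A.3 Progress of the search

Put $\sigma(B)=\mu(B)/(L\lambda b^d)$. The next lemma counts all closed cells, including those closed by labels unrelated to $f_{opt}$.

**Lemma 2.** *Suppose $\theta$ is valid for $B$, and $G$ is a set of open good cells in $B$. If Search$(B,\theta)$ closes $Y$ cells, then $E(|G|-Y)_+\le C\sigma(B)$.*

*Proof.* Generate the doses and rewards from independent uniform variables attached to the patients. Condition on these variables and on all covariates. The rule on an open cell has not changed during the sweep, so the result of a probe is now a fixed function of its cohort, cell and label. Only the label perturbations remain random, and Lemma 1 still applies.

We use induction on the recursion depth, which is at most $D$. Condition on the past at the start of a round. Let $Z$ be the positive part of $|G|$ minus the number of cells closed so far. Mark $Z$ cells of $G$ that are still open, and let $n_{B'}$ be the number of marked cells in $B'$.

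Fix a node $B_*\subset B$ of height $j_*=(j-D)_+$ with $n_{B_*}\ge1$. Call a chain drawn for a marked cell *lucky* if all its labels are valid. By Lemma 1(i) and independent thinning, we may take the probability of being lucky to be exactly $1/(LN_B)$.

Consider a lucky chain of a marked cell $c$, with ancestors $c=B_0\subset\dots\subset B_{j_*}=B_*$. Its probe succeeds. It ends up held by $B_*$ unless one of the following occurs.

1. Another probe of $c$ succeeds. This is independent of the chain, and has probability at most $E\min(Y_c,n_c)$.
2. For some $1\le i<j_*$, the node $B_i$ holds the chain but $Y_{B_i}<n_{B_i}/2$. Apply the induction hypothesis to the marked cells still open when the call on $B_i$ begins. By Markov's inequality, the conditional probability is at most $C\sigma(B_i)/n_{B_i}$.
3. For some $0\le i<j_*$, a sibling of $B_i$ scores at least $n_{B_i}/2$. That score depends only on perturbations drawn for cells of the sibling, so the event is independent of the chain. It implies $\min(Y_{B_{i+1}},n_{B_{i+1}})\ge n_{B_i}/2$. Its probability is thus at most $2E\min(Y_{B_{i+1}},n_{B_{i+1}})/n_{B_i}$.

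Sum these bounds over the marked cells of $B_*$. At each height, $\sum_{B'\subseteq B_*}\min(Y_{B'},n_{B'})\le\min(Y_{B_*},n_{B_*})$. Since $B_*$ holds only one chain,

$$1\ge\frac q{LN_B}\Big\{n_{B_*}-K_1E\min(Y_{B_*},n_{B_*})-C\sigma(B_*)\Big\},\qquad K_1=1+2D^2L^d.$$

Now $LN_B/q\le\frac12+L^{-dD}\sigma(B)$ and $\frac12\le n_{B_*}/2$. Summing over the at most $L^{dD}$ nodes $B_*$ shows that the round reduces $Z$ in expectation by at least $\{Z/2-C\sigma(B)\}/K_1$. After $L^{d+1}$ rounds,

$$EZ\le|G|e^{-L/C}+C\sigma(B).$$

Finally, $|G|\le L\lambda\sigma(B)$ and $L\lambda e^{-L/C}\le1$. ∎

### A.4 Completion of the proof

By Lemma 2, a sweep at level $\lambda$ gains at least $\lambda\epsilon b_\lambda^d|G_\lambda|-C\epsilon\mu(\mathcal X)/L$ in expectation. Average over the levels and apply (7) and (5). The expected gain is at least

$$\frac{\mathcal R(g)-CK^3\epsilon\mu(\mathcal X)}{(K+1)L}\ge\frac{\mathcal R(g)/2-CK^5\epsilon}{(K+1)L}.$$

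After $L^2$ sweeps the expected regret is at most $CK^5\epsilon$. By (1) and (4), the trial uses at most $\epsilon^{-\rho(s)-C'/D}$ patients and $\epsilon^{-C'/D}$ stages, where $C'$ does not depend on $D$. Taking $D$ large proves the upper bound in (a).

For (b), give uniform doses to a single cohort of size

$$m=\big\lceil K^2\max_\lambda b_\lambda^{-d}h_\lambda^{-2\beta-1}\big\rceil\le CK^2\epsilon^{-\rho(0)}.$$

Use the cells of level 1, admit all truncated net elements, allow only plans without exits, and omit $v_c(g)$ from (3). The proof of Theorem 1 applies with $p=1$. In each cell, adopt the plan that maximizes its estimated value minus its allowances. The error count in Lemma 1(ii), with the term $\gamma$ removed from $w$, bounds the regret on $c$ by $CK\epsilon\int_cw$. The total is at most $CK^2\epsilon$. ∎

## B Proof of the lower bounds in Theorem 2

Auxiliary notation is redefined in this appendix, and cubes need not be dyadic.

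### B.1 A family of populations

Let $\psi$ be a small multiple of the $(2d+1)$th derivative of a smooth even bump supported in $[-1,1]$. Then $\psi$ is odd, and $\hat\psi(\omega)=O(|\omega|^d)$ near zero. Let $\psi^*=\psi(t^*)>0$ be its maximum. For a cube $B$, let $B^\circ$ be the concentric cube of half its side. Let $\chi_B$ be a rescaled copy of a fixed smooth cutoff, supported in $B$ and equal to one on $B^\circ$.

Take disjoint cubes $c$ of side $b$, affine functions $\theta_c$, and independent fair signs $\sigma_c$. Let $h\le1/4$ and $\eta=h^\beta$. Let $X$ be uniform and $R$ Bernoulli, with $Y=2R-1$ satisfying

$$E(Y|X=x,A=a)=\sum_c\sigma_cS_c(x,a),\qquad S_c(x,a)=\eta\,I(x\in c^\circ)\,\psi\Big(\frac{a-\theta_c(x)}h\Big).$$

Conditions (C1) and (C2) hold. Suppose $f_0$ takes values in $[1/3,2/3]$ and equals $\theta_c$ on each $c^\circ$. Then $f_{opt}=f_0+ht^*\sum_c\sigma_c\chi_c$ is optimal. For any rule, its regrets on $c$ under the two signs satisfy

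$$\mathcal R_c(+)+\mathcal R_c(-)=\eta\psi^*\operatorname{vol}(c^\circ).\tag{9}$$

To verify (C3) we use the following fact. Suppose a smooth function has support of volume $V$ and derivatives of each order $j\le\lfloor\alpha\rfloor+1$ bounded by $Mr^{-j}$. Then its difference in (C3) has $L_1$ norm at most

$$CVM\min\{1,(|v|/r)^{\lfloor\alpha\rfloor+1}\}\le CVM(|v|/r)^\alpha.\tag{10}$$

By the chain rule, flipping $\sigma_c$ changes the law of the trial by a Kullback–Leibler divergence of at most

$$C\eta^2\,E\,\#\{i:X_i\in c,\ |A_i-\theta_c(X_i)|\le h\}.$$

If the prior mean of this bound is below a small constant, then Pinsker's inequality and (9) give Bayes regret at least $\eta\sum_c\operatorname{vol}(c)/C$. We apply this three times, with a small constant $c_0$ chosen so that (10) yields (C3).

1. Take all $b^{-d}$ cubes of a grid, $h=c_0b^\alpha$ and $f_0=1/2$. Choosing $n\eta^2b^d$ to be a small constant gives $\mathcal R_n^*\ge n^{-1/(2+d/(\alpha\beta))}/C$.
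2. Do the same with $f_0$ a constant drawn uniformly from $[1/3,2/3]$. Nonadaptive doses are independent of $f_0$, so the mean divergence is at most $Cn\eta^2hb^d$. Hence $\mathcal R_n^0\ge n^{-1/(2+1/\beta+d/(\alpha\beta))}/C$.
3. If $d>\alpha$, take $\lfloor c_0b^{\alpha-d}\rfloor$ cubes, $h=1/4$ and $f_0=1/2$. Choosing $nb^d$ to be a small constant gives $\mathcal R_n^0\ge\mathcal R_n^*\ge n^{-\alpha/d}/C$.

These prove the lower bound in (b), and the one in (a) when $\alpha\le2d/(d+1)$. It remains to obtain the third term of the exponent when $\alpha>2d/(d+1)$.

### B.2 Three inequalities

Put $p=d+1$. We use the Burkholder–Rosenthal inequality (Pinelis, 1994, Theorem 4.1). Let $M$ be a Hilbert-space martingale with increments bounded by $\delta$, and let $\langle M\rangle$ be the sum of their conditional second moments. For $q\ge1$,

$$\big\|\max_t\|M_t-M_0\|^2\big\|_q\le C_q\{\|\langle M\rangle\|_q+\delta^2\}.\tag{11}$$

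**Lemma 3.** *Let $\theta$ be a random affine function whose coefficients have a bounded joint density. Let $\nu$ be a measure on pairs $(x,a)$ whose $x$-marginal is at most Lebesgue measure. For a cube $B$ of side $r\le1$ and $h\le1$,*

$$\big\|\nu\{x\in B,\ |a-\theta(x)|\le h\}\big\|_p\le C\log(e/h)\,h\,r^{d^2/p}.$$

*Proof.* The probability that $|a_j-\theta(x_j)|\le h$ for $j=0,\dots,d$ is at most $Ch^p/|\det(x_1-x_0,\dots,x_d-x_0)|$. Expanding the $p$th power bounds the $p$th moment by $Cr^{dp}E\min(1,y/V)$. Here $y=h^pr^{-d}$, and $V$ is the absolute determinant for independent uniform points in the unit cube.

The variable $V$ is the product of the $d$ distances from each point to the affine span of its predecessors. Each distance is at most $t$ with conditional probability at most $Ct$. Thus $EV^{-\gamma}\le\{C/(1-\gamma)\}^d$ for $0<\gamma<1$. Take $1-\gamma=1/(2\log(e/h))$. Since $y\ge h^p$,

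$$E\min(1,y/V)\le y^\gamma EV^{-\gamma}\le Cy\log^d(e/h).\qquad∎$$

**Lemma 4.** *Let $k(\zeta_0,\zeta)$ be bounded and compactly supported in $\mathbb R\times[-D,D]^d$, and put $F(v,y)=\int k(\zeta_0,\zeta)\psi(y-\zeta_0-\zeta\cdot v)\,d\zeta_0\,d\zeta$. Then $\sum_\Pi\sup_\Pi F^2\le C\|k\|_2^2$, where $\Pi$ runs over the unit lattice cubes of $\mathbb R^{d+1}$.*

*Proof.* The Fourier transform of $F$ in $y$ is $\hat\psi(\omega)\hat k(\omega,\omega v)$. Plancherel's theorem and the substitution $v'=\omega v$ give

$$\|F\|_2^2\le C\sup_\omega\{|\hat\psi(\omega)|^2|\omega|^{-d}\}\,\|k\|_2^2.$$

Each derivative of $F$ has the same form, with $\psi$ differentiated and $k$ multiplied by a monomial in $\zeta$. Now sum Sobolev's inequality, with $d+1$ derivatives, over the unit cubes. ∎

### B.3 A multiscale prior

Assume $\alpha>2d/p$, so that $\alpha>1$. Fix an integer $D\ge2p$ and let $L$ be a large even integer. Build a tree of depth $D$ rooted at $\mathcal X$, in which the children of $B$ are the cubes of side $r_B/L$ that tile $B^\circ$. Write $B^+$ for the parent in this tree. The cubes $c$ are its leaves, of side $b=L^{-D}$. Their cores $c^\circ$ have total volume $2^{-d(D+1)}$.

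With independent $U_{B,j}$ uniform on $[-1,1]$, define

$$\xi_B(x)=c_0r_B^\alpha\Big\{U_{B,0}+\sum_{j=1}^dU_{B,j}\frac{(x-x_B)_j}{r_B}\Big\},\qquad\theta_B=\frac12+\sum_{B'\supseteq B}\xi_{B'}.$$

Take $h=c_0b^\alpha$ and $f_0=\frac12+\sum_B\chi_B\xi_B$. Applying (10) to each depth verifies (C3) for small $c_0=c_0(D)$. Set

$$\kappa=\frac{d(d-1)}p,\qquad\bar n=L^{-p}\eta^{-2}h^{-1}b^{-\kappa}.$$

We shall prove that every trial with $n\le\bar n$ has Bayes regret at least $\eta/C$. Since $\eta\le b^{2d/p}$ and $D\ge2p$,

$$\eta\le L^{-p}b^{d/p}=\bar n\eta^2h\,b^{d^2/p}.\tag{12}$$

Let $P_0$ be the law under which the parameters follow the prior but the $Y_i$ are independent fair signs. Under $P_0$ the data are independent of the parameters. Write $Z_i=(X_i,A_i)$, and let $\nu_i$ be its conditional law given the past. The $x$-marginal of $\nu_i$ is uniform.

### B.4 Stopped likelihoods

For a leaf $c$, consider the two products $\prod_{i\le t}\{1\pm S_c(Z_i)Y_i\}$. Stop both at the first time $\tau_c^0$ at which either leaves $[1/2,3/2]$. Call the stopped processes $\Lambda_{c,t}^\pm$; they lie in $[1/4,2]$.

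Working upward from $\mathcal L_{c,t}=\Lambda_{c,t}^{\sigma_c}$, define for nonroot nodes

$$M_{B,t}=E(\mathcal L_{B,t}\mid\theta_{B^+}),\qquad\tau_B=\inf\{t:|M_{B,t}-1|>L^{-d}\},$$

and for internal nodes

$$\mathcal L_{B,t}=\prod_{B'\text{ child of }B}\mathcal L_{B',\,t\wedge\tau_{B'}}.$$

Here and below, conditional expectations given parameters integrate over the prior with the data held fixed. For fixed parameters, $\mathcal L_B$ and $M_B$ are $P_0$-martingales with one-step ratios in $[1-\eta,1+\eta]$. The time $\tau_B$ depends only on the data and $\theta_{B^+}$. No stopping time depends on the signs.

Since $\eta\le L^{-d}$, we have $M_{B,t\wedge\tau_B}\le1+3L^{-d}$. Any product of such factors over siblings is therefore at most $e^3$. Given the $\xi$'s along a path from the root, the subtrees hanging off that path are independent. Consequently,

$$\text{integrating out all subtrees off a path contributes a factor at most }e^{3D}.\tag{13}$$

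**Lemma 5.** *For every leaf $c$ and nonroot node $B$,*

$$P_0(\tau_c^0\le n)\le C(\log L/L)^pb^d,\qquad P_0(\tau_B\le n)\le C(\log L/L)^pr_B^d.$$

*Proof.* Every $\theta_B$ has a bounded coefficient density because it contains $\xi_{\mathcal X}$. It is also independent of $\nu_i$ under $P_0$, so Lemma 3 applies. Together with (11) and (12), it gives

$$\big\|\max_t|\Lambda_{c,t}^\pm-1|^2\big\|_p\le C(\log L)L^{-p}b^{d/p}.$$

Markov's inequality proves the first claim.

For the second, put $\theta=\theta_{B^+}$, $r=r_B$, $u=r/b$ and $\ell=bu^{1-\alpha}$. Use the coordinates $v=(x-x_B)/\ell$ and $y=(a-\theta(x))/h$. For a leaf $c\subseteq B$, write $\theta_c-\theta=h(\zeta_0+\zeta\cdot v)$. The term $\xi_B$ contributes $(u^\alpha U_{B,0},U_{B,1},\dots,U_{B,d})$ to $(\zeta_0,\zeta)$. Given $\theta$, this vector therefore has density at most $u^{-\alpha}$, and $|\zeta|_\infty\le D$. All the signals $S_c$ with $c\subseteq B$ vanish outside

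$$T=\{x\in B,\ |a-\theta(x)|\le Cu^\alpha h\}.$$

*Step 1: the information about the signs.* Define

$$\Gamma=\max_{t\le n}\sum_{c\subseteq B}E\{(\Lambda_{c,t}^+-\Lambda_{c,t}^-)^2\mid\theta\}.$$

Given $\theta$, this is the maximal squared norm of a martingale in $\bigoplus_cL_2(\text{law of }\theta_c\text{ given }\theta)$. For fixed $(x,a)$ we have $P(|a-\theta_c(x)|\le h\mid\theta)\le u^{-\alpha}$. The squared norm of the $i$th increment is thus at most $16\eta^2u^{-\alpha}I(Z_i\in T)$. By Lemma 3, (11) and (12),

$$\|\Gamma\|_p\le C(\log L)\,\bar n\eta^2h\,r^{d^2/p}.$$

*Step 2: the concentration of the design.* At most $Cu^{\alpha p}$ unit lattice cubes $\Pi$ in the coordinates $(v,y)$ meet $T$. Put $W=\sum_{i\le n}\max_\Pi\nu_i(\Pi)$, with the maximum over these cubes. Bound the $p$th power of each maximum by a sum and apply Lemma 3. This gives

$$\|W\|_p\le C(\log L)\,\bar nu^\alpha h\,\ell^{d^2/p}.$$

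*Step 3: the variation of $M_B$.* Let $I_{c,i}$ indicate that the factor for $c$ in $\mathcal L_B$ has not been stopped before patient $i$. Then

$$M_{B,i}-M_{B,i-1}=Y_i\sum_{c\subseteq B}E\{\phi_{c,i}S_c(Z_i)\mid\theta\},\qquad\phi_{c,i}=E(\sigma_cI_{c,i}\mathcal L_{B,i-1}\mid\theta,\theta_c).$$

The function $\phi_{c,i}$ is predictable. Conditioning first on the whole path to $c$ and using (13) gives $|\phi_{c,i}|\le C|\Lambda_{c,i-1}^+-\Lambda_{c,i-1}^-|$.

Apply Lemma 4 with $k$ equal to $\phi_{c,i}$ times the density of $(\zeta_0,\zeta)$, so that $\|k\|_2^2\le u^{-\alpha}E(\phi_{c,i}^2\mid\theta)$. As the leaves are disjoint, we obtain

$$\langle M_B\rangle\le C\eta^2u^{-\alpha}\,\Gamma W.$$

We have $r\ell=b^2u^{2-\alpha}$ and $(2-\alpha)d\le2$. Hölder's inequality and Steps 1 and 2 now give

$$\|\langle M_B\rangle\|_{p/2}\le C(\log L)^2L^{-2p}b^{-2\kappa}(r\ell)^{d^2/p}\le C(\log L)^2L^{-2p}r^{2d/p}.$$

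Since $M_B\le e^3$, its increments are at most $C\eta$. By (11) and (12), the same bound holds for $\|\max_t|M_{B,t}-1|^2\|_{p/2}$. Markov's inequality at the threshold $L^{-d}$ proves the second claim. ∎

### B.5 Completion of the proof

Let $P$ be the true joint law of the parameters and the data. Let $\tilde P$ have density $\mathcal L_{\mathcal X,n}$ with respect to $P_0$.

Each stopping event depends only on the data and the $\xi$'s along one path. By (13) and $\Lambda^\pm\le2$, its $\tilde P$-probability is at most $C$ times its $P_0$-probability. There are at most $r^{-d}$ nodes of side $r$. Lemma 5 therefore shows that, under $\tilde P$, some stopping occurs with probability at most $C(\log L/L)^p$. When none occurs, the densities of $P$ and $\tilde P$ agree. Their total variation distance thus tends to zero as $L\to\infty$, uniformly over designs.

Under $\tilde P$, given the data and all the $\xi_B$, the signs are independent. The two probabilities for $\sigma_c$ are proportional to stopped values of $\Lambda_c^\pm\in[1/4,2]$, so each is at least $1/9$. By (9), the expected regret under $\tilde P$ is at least $\eta\psi^*2^{-d(D+1)}/9$. The regret never exceeds $\eta$, so its expectation under $P$ is at least $\eta/C$ for large $L$.

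Finally,

$$\eta\asymp L^{-D\alpha\beta},\qquad\bar n\asymp L^{D(2\alpha\beta+\alpha+\kappa)-p}.$$

Choosing the least even $L$ with $\bar n\ge n$ gives

$$\mathcal R_n^*\ge C^{-1}n^{-\alpha\beta/(2\alpha\beta+\alpha+\kappa-p/D)}.$$

Here $\kappa=d-s$, and $D$ may be taken arbitrarily large. Together with Section B.1, this proves the lower bound in (a). ∎
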